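\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Es}{\mathbb E}
\newcommand{\Rs}{\mathbb R}
\newcommand{\qed}{\hfill$\blacksquare$}
\newtheorem{teor}{Theorem}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{remarkk}{Remark}[section]

\begin{document}

\title{Exact Conditions for the Robustness of the Bayes and Wiener Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bayes estimator of a nominal Gaussian model is known to be minimax over Kullback-Leibler balls and over Gaussian $\tau$ divergence balls. We determine how far this property extends. It holds for every affine invariant divergence, with Gaussian or non-Gaussian actual statistics. Conversely, if it holds for every choice of signal and observation, then the uncertainty class has the same worst-case errors as an invariant one. For an arbitrary nominal law and any divergence obeying data processing, the nominal estimator is minimax within the sharp factor four, and we characterize when it is exactly minimax. In the dynamic case we remove the assumptions that the spectrum is rational and that $1/(1-\tau)$ is an integer. We compute the minimax error for every tolerance and find the exact range in which least favorable statistics exist. Finally, we characterize the rational models whose nominal causal Wiener filter is robust.

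Keywords: Minimax estimation, invariant divergences, data processing, least favorable statistics, Wiener filtering.
\end{abstract}

\section{Introduction}

An estimator is designed from a nominal model, but it operates on data generated by a different one. The minimax approach protects against this mismatch by minimizing the largest mean square error over a class of models \cite{KP,HS}. For some classes the protection costs nothing, because the nominal estimator is already minimax.

Levy and Nikoukhah \cite{LN} found this phenomenon for Kullback-Leibler (KL) balls about a Gaussian law; see also \cite{FDP}, and \cite{YZ} for degenerate Gaussian laws. Zorzi \cite[Theorem 3.1]{Z} proved it for balls of Gaussian laws defined by the $\tau$ divergences, $0\le\tau\le1$, and computed the least favorable statistics. He obtained the same conclusion for the noncausal Wiener filter when the nominal spectrum is rational and $1/(1-\tau)$ is an integer \cite[Theorem 4.1]{Z}. These results underlie a family of robust Kalman filters \cite{Z2}. For Wasserstein balls, by contrast, the minimax estimator generally differs from the nominal one \cite{SNKM}. In parametric estimation, a related optimality of nominal rules under a KL penalty appears in \cite{ALS} and in independent work of Adusumilli described there.

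The present paper replaces the hypotheses of \cite{LN,Z} by necessary and sufficient conditions.
\begin{itemize}
\item \emph{The uncertainty class.} The nominal Bayes estimator is minimax for every affine invariant divergence, without convexity or Gaussianity of the ball. A converse identifies all Gaussian classes with bounded second moments for which the saddle point property of \cite{Z} holds (Theorem \ref{th_inv}).
\item \emph{The least favorable statistics.} For a family of divergences generated by an arbitrary smooth strictly convex function, we give the minimax error in closed form. A saddle point exists exactly up to a critical tolerance (Theorems \ref{th_static} and \ref{th_dyn}). In particular, the dynamic theorem of \cite{Z} holds for all $\tau\in[0,1]$ and all spectra which are H\"older continuous of order $1-\tau$, and this order is optimal (Corollary \ref{cor_tau}).
\item \emph{The nominal law.} For divergences obeying data processing, robustness at all tolerances is characterized by one conditional moment identity. When the identity fails, the loss is at most a factor four (Theorem \ref{th_nom}).
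\item \emph{Causality.} We characterize when the nominal causal filter is robust. For a scalar signal, either its error is white or it coincides with the noncausal filter (Theorem \ref{th_causal}).
\end{itemize}
To our knowledge these characterizations are new. Several of the tools are not. Averaging over a symmetry is the classical invariance argument of decision theory \cite{LC}, and the role of posterior symmetry for non-quadratic losses is known from \cite{Sh,Ru}. The Lagrangian bounds and the link with risk-sensitive estimation follow \cite{LN,Z}. The conditioning step in Theorem \ref{th_nom} is known for risk measures as dilatation monotonicity \cite{CG}.

Section \ref{sec_div} introduces the uncertainty classes. Sections \ref{sec_static}, \ref{sec_dyn} and \ref{sec_causal} treat static estimation, noncausal filtering and causal filtering. Section \ref{sec_concl} concludes, and the Appendix contains the proofs.

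We write $\|\cdot\|$ for the Euclidean and spectral norms, and $^*$ for the conjugate transpose. Scalar functions act on Hermitian matrices through their eigenvalues. For a function $\Sigma$ on the unit circle, $\int\Sigma=(2\pi)^{-1}\int_{-\pi}^{\pi}\Sigma(\vartheta)\,d\vartheta$ and $\|\Sigma\|_\infty=\sup_\vartheta\|\Sigma(\vartheta)\|$. Processes and filter coefficients are real. We use the conventions $\infty\cdot0=0$ and $1/\infty=0$.

\section{Divergences and Uncertainty Classes}\label{sec_div}

Let $z$ be a random vector of dimension $q$ with nominal law $f$ and actual law $\tilde f$. Unless stated otherwise, $f$ is Gaussian with mean $m_z$ and covariance $K_z=LL^T$, where $L$ is invertible. The normalized innovation is $w=L^{-1}(z-m_z)$. An uncertainty class $\Bc$ is a nonempty set of laws of $z$, and $\Ac$ denotes the corresponding set of laws of $w$.

\paragraph{Invariant classes.} We call $\Bc$ \emph{invariant} if $\Ac$ is preserved by $w\mapsto Uw$ for every orthogonal $U$. Suppose a divergence $\Dc$ is unchanged when the same invertible affine map is applied to both arguments. The map $z\mapsto m_z+LUL^{-1}(z-m_z)$ preserves $f$. Hence every ball $\{\tilde f:\Dc(\tilde f\|f)\le c\}$ is invariant, and so is its Gaussian part. This covers the $\tau$ divergences, all Csisz\'ar and R\'enyi divergences, and the Fisher-Rao distance.

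\paragraph{Spectral divergences.} Let $\varphi$ be strictly convex and continuously differentiable on $(0,\infty)$, with $\varphi(1)=\varphi'(1)=0$. Let $\kappa\in(0,\infty]$. If $w$ has mean $m$ and covariance $M>0$ under $\tilde f$, set
\begin{equation}\label{eq_div}
\Dc_{\varphi,\kappa}(\tilde f\|f)=\kappa\|m\|^2+\tr\varphi(M).
\end{equation}
This depends only on two moments, so it also defines balls of non-Gaussian laws. Put
\[
b=\lim_{k\to\infty}\varphi'(k)\in(0,\infty],\qquad \psi=(\varphi')^{-1}:[0,b)\to[1,\infty).
\]
The $\tau$ divergence of \cite{Z} is the special case
\begin{equation}\label{eq_tau}
\kappa=b=\frac1{1-\tau},\qquad
\psi(s)=\begin{cases}(1-(1-\tau)s)^{\frac1{\tau-1}},&0\le\tau<1,\\ \exp(s),&\tau=1.\end{cases}
\end{equation}

\paragraph{Monotone divergences.} Here $f$ may be any law. A divergence with $\Dc(f\|f)=0$ is \emph{monotone} if it does not increase when the same Markov kernel is applied to both arguments. Its balls are understood to be $\{\tilde f\ll f:\Dc(\tilde f\|f)\le c\}$. Csisz\'ar and R\'enyi divergences are monotone. In particular, so is the KL divergence $\Es_{\tilde f}[\log(d\tilde f/df)]$.

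\section{Robust Static Estimation}\label{sec_static}

Write $z=[x^T\ y^T]^T$, with signal $x\in\Rs^n$, observation $y\in\Rs^p$ and $n,p\ge1$. An estimator is any Borel function $g(y)$. Define
\[
J(\tilde f,g)=\Es_{\tilde f}\|x-g(y)\|^2,\qquad W(g)=\sup_{\tilde f\in\Bc}J(\tilde f,g).
\]
An estimator is \emph{minimax} if it minimizes $W$. A pair $(\hat f,\hat g)$ with $\hat f\in\Bc$ is a \emph{saddle point} if $J(\tilde f,\hat g)\le J(\hat f,\hat g)\le J(\hat f,g)$ for all $\tilde f\in\Bc$ and all $g$. In that case $\hat f$ is \emph{least favorable}.

The nominal Bayes estimator is $g^\circ(y)=\Es_f[x\mid y]$, and its error is $e=x-g^\circ(y)$. For Gaussian $f$,
\[
g^\circ(y)=m_x+K_{xy}K_y^{-1}(y-m_y),\qquad e=Aw,
\]
where $A=[\,I_n\ \ -K_{xy}K_y^{-1}\,]L$. The nominal error covariance is $P=AA^T$. The worst-case error of $g^\circ$ is
\[
F(A)=\sup_{\Ac}\Es\|Aw\|^2 .
\]
In the first theorem $\Ac$ is fixed and $L$ ranges over all invertible matrices. Equivalently, we keep one model and one uncertainty class, and let the signal and observation be any complementary linear functions of the underlying vector.

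\begin{teor}\label{th_inv}
\begin{enumerate}
\item[(i)] If $\Bc$ is invariant, then $g^\circ$ is minimax for every $L$. More precisely, every estimator $g$ satisfies
\begin{equation}\label{eq_gap}
W(g)\ge\sup_{\tilde f\in\Bc}\Big\{J(\tilde f,g^\circ)+\Es_{\tilde f}\|g(y)-g^\circ(y)\|^2\Big\}.
\end{equation}
\item[(ii)] Let $\Ac$ be any class with $\sup_\Ac\Es\|w\|^2<\infty$. Then $g^\circ$ minimizes $W$ among the estimators $m_x+G(y-m_y)$, for every $L$, if and only if
\begin{equation}\label{eq_F}
F(AU)=F(A)
\end{equation}
for all $A\in\Rs^{n\times q}$ of rank $n$ and all orthogonal $U$.
\item[(iii)] Suppose in addition that $\Ac$ consists of Gaussian laws. Then $g^\circ$ belongs to a saddle point for every $L$ if and only if (\ref{eq_F}) holds and, for each $A$ of rank $n$, the supremum $F(A)$ is attained by a law with $A\,\Es[w]=0$.
\end{enumerate}
\end{teor}

Condition (\ref{eq_F}) says that enlarging $\Ac$ to the smallest invariant class containing it leaves $F$ unchanged. Up to this equivalence, the invariant classes are therefore the only ones for which the nominal estimator is always robust. The second condition in (iii) says that nature gains nothing by biasing the error. The next theorem decides when this is so for the divergences (\ref{eq_div}).

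Let $\lambda_*=\|P\|/\min\{b,\kappa\}$ and define
\[
\gamma(\lambda)=\tr\varphi(\psi(P/\lambda))\quad(\lambda>\lambda_*),\qquad
c_*=\gamma(\lambda_*):=\lim_{\lambda\downarrow\lambda_*}\gamma(\lambda).
\]

\begin{teor}\label{th_static}
Let $\Bc$ consist of all laws, or of all Gaussian laws, with $\Dc_{\varphi,\kappa}(\tilde f\|f)\le c$, where $c>0$. Let $\lambda$ be the unique solution of $\gamma(\lambda)=c$ if $c\le c_*$, and let $\lambda=\lambda_*$ otherwise. Put $\tilde P=P\psi(P/\lambda)$. Then $g^\circ$ is minimax and
\[
W(g^\circ)=\tr\tilde P+\lambda_*\max\{c-c_*,0\}.
\]
A saddle point exists if and only if $c\le c_*$. In that case the Gaussian law with mean $m_z$ and covariance $K_z+\mathrm{diag}(\tilde P-P,0)$ is least favorable, and the minimax estimator is unique almost everywhere. Finally, $c_*=\infty$ if and only if $\kappa\ge b$.
\end{teor}

With the choice (\ref{eq_tau}) this gives \cite[Theorem 3.1]{Z}, now also for non-Gaussian actual statistics.

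\begin{remarkk}\rm
The $\tau$ family lies on the boundary $\kappa=b$. Remark 3.2 of \cite{Z} states that the theorem there remains true with $\kappa=1$. For $\tau>0$, the estimator does remain minimax, but the description of the least favorable law is valid only for $c\le c_*<\infty$. For example, $n=1$ and $\tau=\kappa=1$ give $c_*=1$.
\end{remarkk}

We now drop the Gaussian assumption on the nominal law. The relevant condition is
\begin{equation}\label{eq_R}
\Es_f\big[\,e\;\big|\;y,\|e\|\,\big]=0 .
\end{equation}

\begin{teor}\label{th_nom}
Let $f$ be any law with $\Es_f\|x\|^2<\infty$.
\begin{enumerate}
\item[(i)] On every ball of a monotone divergence, $W(g^\circ)\le4\inf_gW(g)$. No smaller constant is valid for all $f$, even for KL balls with a prescribed tolerance $c>0$.
\item[(ii)] If (\ref{eq_R}) holds, then on every ball of a monotone divergence
\[
W(g^\circ)=\inf_gW(g)=\sup_{\tilde f\in\Bc}\inf_gJ(\tilde f,g).
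\]
If the supremum $W(g^\circ)$ is attained, then $g^\circ$ belongs to a saddle point.
\item[(iii)] Suppose $\Es_f\exp(\theta_0\|e\|^2)<\infty$ for some $\theta_0>0$. If $g^\circ$ is minimax on the KL balls for a sequence of positive tolerances $c_k\to0$, then (\ref{eq_R}) holds.
\end{enumerate}
\end{teor}

Thus, under the moment assumption, robustness on small KL balls implies robustness for all monotone divergences and all tolerances. For $n=1$, condition (\ref{eq_R}) means that the posterior is symmetric. For $n\ge2$ it is weaker: a posterior which is uniform on the vertices of an equilateral triangle satisfies it. It also holds whenever $x=h(y)+S(y)u$ with $u$ symmetric and independent of $y$, so the robust estimator may be nonlinear.

\begin{corr}\label{cor_channel}
Let the nominal model be $y=Hx+v$, where $\Es_f\|x\|^2<\infty$, $H$ has rank $n$, and $v\sim\mathcal N(0,R)$, $R>0$, is independent of $x$. Then $g^\circ$ is minimax on the KL balls for a sequence of positive tolerances $c_k\to0$ if and only if $x$ is Gaussian, possibly degenerate.
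\end{corr}

In this model the Gaussian hypothesis of \cite{LN} is therefore necessary. Gaussianity was previously deduced from the stronger assumption of symmetric posteriors in \cite{LMP,BDLP}.

\section{Noncausal Robust Filtering}\label{sec_dyn}

Under $f$, let $z(t)=[x(t)^T\ y(t)^T]^T$, $t\in\mathbb Z$, be stationary and Gaussian with mean $m_z$. We assume only that its spectral density $\Sigma_z$ is continuous and positive definite. Put $\Lambda=\Sigma_{xy}\Sigma_y^{-1}$ and $\Sigma_e=\Sigma_x-\Lambda\Sigma_{yx}$. Then $\Sigma_z=\Gamma\Gamma^*$ with
\begin{equation}\label{eq_Gamma}
\Gamma=\begin{bmatrix}I_n&\Lambda\\0&I_p\end{bmatrix}
\begin{bmatrix}\Sigma_e^{1/2}&0\\0&\Sigma_y^{1/2}\end{bmatrix}.
\end{equation}
An actual law $\tilde f$ is strictly stationary, with mean $\tilde m_z$ and an integrable, almost everywhere positive definite spectral density $\tilde\Sigma_z$. It need not be Gaussian. Set
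\[
m=\Gamma(0)^{-1}(\tilde m_z-m_z),\qquad M=\Gamma^{-1}\tilde\Sigma_z\Gamma^{-*}.
\]
The dynamic version of the ball of (\ref{eq_div}) is
\begin{equation}\label{eq_ball}
\kappa\|m\|^2+\int\tr\varphi(M)\le c,\qquad c>0 .
\end{equation}
It does not depend on the choice of the square spectral factor $\Gamma$.

By stationarity it suffices to estimate $x(0)$. An estimator is any Borel function of the whole path of $y$, and $J$ and $W$ are defined as before. The nominal Wiener filter $g^\circ$ applies $\Lambda$ to $y-m_y$ and adds $m_x$. To define it simultaneously for all actual laws, take trigonometric polynomials $\Lambda_i$ with $\|\Lambda_i-\Lambda\|_\infty\le2^{-i}$. Their outputs converge almost surely and in mean square under every stationary law with finite second moments. If $\Sigma_z$ is rational, $g^\circ$ is the usual stable filter.

Let $d=\|\Sigma_e\|_\infty$ and define
\[
\lambda_*=\max\Big\{\frac db,\frac{\|\Sigma_e(0)\|}\kappa\Big\},\qquad
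\gamma(\lambda)=\int\tr\varphi(\psi(\Sigma_e/\lambda))\quad(\lambda>\lambda_*).
\]
As before, $c_*=\gamma(\lambda_*):=\lim_{\lambda\downarrow\lambda_*}\gamma(\lambda)$.

\begin{teor}\label{th_dyn}
\begin{enumerate}
\item[(i)] Let $\Bc$ consist of all actual laws, or of all Gaussian ones, satisfying some condition on $\|m\|$ and the eigenvalue functions of $M$. Then $g^\circ$ is minimax, and (\ref{eq_gap}) holds.
\item[(ii)] Let the condition be (\ref{eq_ball}). Let $\lambda$ be the unique solution of $\gamma(\lambda)=c$ if $c\le c_*$, and let $\lambda=\lambda_*$ otherwise. Put $\tilde\Sigma_e=\Sigma_e\psi(\Sigma_e/\lambda)$. Then
\[
W(g^\circ)=\int\tr\tilde\Sigma_e+\lambda_*\max\{c-c_*,0\}.
\]
A saddle point exists if and only if $c\le c_*$. In that case the Gaussian law with mean $m_z$ and spectral density $\Sigma_z+\mathrm{diag}(\tilde\Sigma_e-\Sigma_e,0)$ is least favorable, and the minimax estimator is unique $f$-almost surely.
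\end{enumerate}
\end{teor}

\begin{corr}\label{cor_tau}
Consider the $\tau$ divergence (\ref{eq_tau}). If $\tau=1$, then $c_*=\infty$. If $0\le\tau<1$, a least favorable law exists for every tolerance if and only if
\begin{equation}\label{eq_int}
\int\big(d-\|\Sigma_e\|\big)^{-\frac1{1-\tau}}=\infty .
\end{equation}
This holds whenever $\Sigma_e$ is H\"older continuous of order $1-\tau$, and in particular for all rational spectra. It can fail for every smaller order.
\end{corr}

\begin{remarkk}\label{rem_line}\rm
For $\tau<1$ and $c>c_*$, the missing least favorable law has a spectral line. Allow the normalized spectral measure to have a singular part, and add $b$ times the trace of its total mass to the left side of (\ref{eq_ball}). This is the usual extension of an entropy functional to measures \cite{BL}. The minimax error is unchanged, and $g^\circ$ now belongs to a saddle point; see Appendix \ref{app_tau}.
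\end{remarkk}

\section{Causal Robust Filtering}\label{sec_causal}

Now restrict the estimators of $x(0)$ to functions of $\{y(t):t\le0\}$. For the KL divergence the robust causal filter is a risk-sensitive filter \cite{LN}. We determine when the nominal causal filter is itself robust.

Let $\Sigma_z$ be rational and positive definite. A function $\sum_kG_ke^{-j\vartheta k}$ is \emph{causal} if $G_k=0$ for $k<0$, and \emph{strictly anticausal} if $G_k=0$ for $k\ge0$. Factor $\Sigma_y=\Gamma_y\Gamma_y^*$ with $\Gamma_y$ and $\Gamma_y^{-1}$ stable and causal. Write $\Lambda\Gamma_y=C+N$ with $C$ causal and $N$ strictly anticausal. The nominal causal Wiener filter $g^c$ applies $C\Gamma_y^{-1}$ to $y-m_y$ and adds $m_x$. Its nominal error spectrum is $\Sigma_c=\Sigma_e+NN^*$.

\begin{teor}\label{th_causal}
Fix $\tau\in[0,1]$, and let $\Bc$ be the $\tau$ divergence ball (\ref{eq_ball}) or its Gaussian part. The following are equivalent.
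\begin{enumerate}
\item[(a)] For a sequence of positive tolerances $c_k\to0$, $g^c$ minimizes $W$ among stable causal affine filters.
\item[(b)] For every tolerance, $g^c$ belongs to a saddle point over all causal estimators.
\item[(c)] $N=N_1+\dots+N_r$ with $0\le r\le n$, where each $N_i$ is nonzero, bounded and strictly anticausal, and $\Sigma_cN_i=d_iN_i$ almost everywhere for a constant $d_i$.
\end{enumerate}
For $n=1$, condition (c) means that $N=0$ or $\Sigma_c$ is constant.
\end{teor}

Condition (c) does not involve $\tau$. Robustness of the causal filter at all tolerances thus holds for all members of the $\tau$ family or for none.

\section{Conclusions}\label{sec_concl}

The nominal Bayes estimator and noncausal Wiener filter of a Gaussian model are robust because the uncertainty class is invariant. In the static problem, invariance of the worst-case error is also necessary. The particular divergence determines only the size of that error and the existence and form of least favorable statistics. For non-Gaussian nominal laws and for causal filters, robustness requires additional structure, which Theorems \ref{th_nom} and \ref{th_causal} identify. The converse parts of these two theorems use a sequence of tolerances; they do not address robustness at one isolated tolerance.

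\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{th_inv}}

Let $L_2$ be formed by the last $p$ rows of $L$, so that $y-m_y=L_2w$. Then $A$ has rank $n$ and $AL_2^T=0$, so the columns of $L_2^T$ span $\ker A$. Every $A$ of rank $n$ occurs: complete it to a matrix $L$ by rows spanning $\ker A$. Let $U_0$ be the orthogonal matrix equal to $I$ on $\ker A$ and to $-I$ on its orthogonal complement. Then $AU_0=-A$ and $L_2U_0=L_2$.

\textbf{Part (i).} The map $w\mapsto U_0w$ sends $(e,y)$ to $(-e,y)$, and it sends each $\tilde f\in\Bc$ to some $\tilde f'\in\Bc$. With $h=g-g^\circ$, the parallelogram identity gives
\begin{align*}
W(g)&\ge\tfrac12\big(J(\tilde f,g)+J(\tilde f',g)\big)
=\tfrac12\Es_{\tilde f}\big[\|e-h(y)\|^2+\|e+h(y)\|^2\big]\\
&=J(\tilde f,g^\circ)+\Es_{\tilde f}\|h(y)\|^2 .
\end{align*}
All integrands are nonnegative, so no integrability assumption is needed.

\textbf{Part (ii).} The errors of the estimators $m_x+G(y-m_y)$ are exactly the vectors $(A+B)w$ with $AB^T=0$. The stated optimality for every $L$ therefore means
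\begin{equation}\label{eq_orth}
F(A+B)\ge F(A)\quad\text{whenever $\mathrm{rank}\,A=n$ and $AB^T=0$.}
\end{equation}
The function $F$ is finite and convex on $\Rs^{n\times q}$, hence locally Lipschitz.

Assume (\ref{eq_F}). The matrix $A+B$ has rank $n$ and $(A+B)(-U_0)=A-B$. So $F(A+B)=F(A-B)$, and convexity gives (\ref{eq_orth}).

Conversely, assume (\ref{eq_orth}). Choose a unit vector $v\in\ker A$, which is possible since $p\ge1$. For an arbitrary unit vector $a$, put $\Omega=av^T-va^T$ and $A_t=A\exp(t\Omega)$. Then
\[
\dot A_tA_t^T=A\Omega A^T=0 .
\]
By (\ref{eq_orth}) and the Lipschitz property, for $s$ of either sign,
\[
F(A_{t+s})=F(A_t+s\dot A_t)+O(s^2)\ge F(A_t)+O(s^2).
\]
The Lipschitz function $t\mapsto F(A_t)$ thus has derivative zero wherever it is differentiable, so it is constant.

Let $R_a=I-2aa^T$. If $a\ne\pm v$, the product $R_vR_a$ is a rotation in the plane spanned by $a$ and $v$. If $a=\pm v$, it is the identity. In both cases it equals $\exp(t\Omega)$ for some $t$. Since $AR_v=A$, we obtain $F(AR_a)=F(A)$. This holds for every $A$ of rank $n$ and every unit vector $a$. Reflections generate the orthogonal group, so (\ref{eq_F}) follows.

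\textbf{Part (iii).} If $g^\circ$ belongs to a saddle point for every $L$, then (\ref{eq_F}) follows from (ii). The least favorable law attains $F(A)$. Under it $\Es[e]=0$, since otherwise adding a constant to $g^\circ$ would reduce the error.

Conversely, take a maximizing law with $A\,\Es[w]=0$ and put $S=\Es[ww^T]$. For every skew-symmetric $\Omega$, condition (\ref{eq_F}) gives
\[
\tr\big(A\exp(t\Omega)S\exp(-t\Omega)A^T\big)\le F(A),
\]
with equality at $t=0$. Differentiation yields $\tr(\Omega(SA^TA-A^TAS))=0$. The commutator in this formula is skew-symmetric, so it vanishes. Hence $S$ preserves $\ker A$, and $ASL_2^T=0$. Under this Gaussian law, $e$ is centered and uncorrelated with $y$, and so independent of $y$. Therefore $g^\circ$ is its conditional mean, and we have a saddle point. \qed

\section{Proof of Theorems \ref{th_static} and \ref{th_dyn}}\label{app_main}

\textbf{Minimax property.} In the static case this is Theorem \ref{th_inv}(i). In the dynamic case let $e(t)$ be the error of the Wiener filter at time $t$, and replace $(e(t),y(t))$ by $(-e(t),y(t))$ for all $t$. This preserves strict stationarity and Gaussianity. It acts on $z-m_z$ by the transfer function
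\[
\begin{bmatrix}-I_n&2\Lambda\\0&I_p\end{bmatrix}=\Gamma U_0\Gamma^{-1},\qquad U_0=\mathrm{diag}(-I_n,I_p).
\]
Thus $(m,M)$ becomes $(U_0m,U_0MU_0)$, and $\Bc$ is preserved. The proof of Theorem \ref{th_inv}(i) now gives Theorem \ref{th_dyn}(i).

We treat the remaining claims together. In the static case the circle is replaced by the single point $\vartheta=0$, spectral densities by covariances, and $\Sigma_e$ by $P$. Since $[\,I_n\ -\Lambda\,]\Gamma=[\,\Sigma_e^{1/2}\ \ 0\,]$, the error $J(\tilde f,g^\circ)$ equals
\[
J_T(m,M):=\|T(0)m\|^2+\int\tr(T^*TM)
\]
with $T=[\,\Sigma_e^{1/2}\ \ 0\,]$. We bound this expression for a general continuous $T$.

\begin{lemm}\label{lem}
Let $\lambda>0$ satisfy $\|T(0)\|^2\le\lambda\kappa$, and $\|T\|^2<\lambda b$ almost everywhere. Put $M_\lambda=\psi(T^*T/\lambda)$ and suppose $\int\tr\varphi(M_\lambda)<\infty$. Then every $(m,M)$ obeying (\ref{eq_ball}) satisfies
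\begin{equation}\label{eq_bound}
J_T(m,M)\le\int\tr(T^*TM_\lambda)+\lambda\Big(c-\int\tr\varphi(M_\lambda)\Big).
\end{equation}
Equality holds if and only if $M=M_\lambda$ almost everywhere, (\ref{eq_ball}) is an equality, and $\|T(0)m\|^2=\lambda\kappa\|m\|^2$.
\end{lemm}

\emph{Proof.} Since $\varphi(k)\ge\varphi'(2)(k-2)$, the function $M_\lambda$ is integrable. At a fixed frequency, let $(\mu_i,u_i)$ and $(\nu_l,v_l)$ be orthonormal eigenpairs of $M$ and $M_\lambda$. As in the standard proof of Klein's inequality,
\begin{align*}
&\tr\big(\varphi(M)-\varphi(M_\lambda)-\varphi'(M_\lambda)(M-M_\lambda)\big)\\
&\qquad=\sum_{i,l}|u_i^*v_l|^2\big(\varphi(\mu_i)-\varphi(\nu_l)-\varphi'(\nu_l)(\mu_i-\nu_l)\big)\ge0 .
\end{align*}
By strict convexity, equality means $(\mu_i-\nu_l)u_i^*v_l=0$ for all $i,l$, that is, $M=M_\lambda$. Now substitute $\varphi'(M_\lambda)=T^*T/\lambda$ and integrate. Adding $\|T(0)m\|^2\le\lambda\kappa\|m\|^2$ and using (\ref{eq_ball}) gives the bound and its equality conditions. \qed

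\medskip
Return to $T=[\,\Sigma_e^{1/2}\ \ 0\,]$. Then
\[
M_\lambda=\mathrm{diag}(\psi(\Sigma_e/\lambda),I_p),\qquad \int\tr\varphi(M_\lambda)=\gamma(\lambda).
\]
The function $\varphi\circ\psi$ increases continuously and strictly from $0$ to $\infty$ on $[0,b)$. Hence $\gamma$ is continuous and strictly decreasing on $(\lambda_*,\infty)$, with limits $c_*$ and $0$. If $c_*<\infty$, monotone convergence shows that $\lambda_*>0$, that $\|\Sigma_e\|<\lambda_*b$ almost everywhere, and that $\int\tr\varphi(M_{\lambda_*})=c_*$. The lemma therefore applies with the $\lambda$ of the theorems, and it shows that the claimed value is an upper bound for $W(g^\circ)$. In the static case $\|P\|/\lambda$ increases to $\min\{b,\kappa\}$ as $\lambda\downarrow\lambda_*$, so $c_*=\infty$ exactly when $\kappa\ge b$.

\textbf{Case $c\le c_*$.} The Gaussian law $\tilde f^\circ$ with $(m,M)=(0,M_\lambda)$ attains the bound. Its spectral density is
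\[
\Gamma M_\lambda\Gamma^*=\Sigma_z+\mathrm{diag}(\tilde\Sigma_e-\Sigma_e,0).
\]
Since $M_\lambda$ is block diagonal, $e$ is centered and independent of $y$ under $\tilde f^\circ$. So $(\tilde f^\circ,g^\circ)$ is a saddle point. The law of $y$ under $\tilde f^\circ$ is the nominal one, and uniqueness follows from (\ref{eq_gap}).

\textbf{Case $c>c_*$.} Suppose first that $\lambda_*=\|\Sigma_e(0)\|/\kappa$, as always happens here in the static problem. Take $M=M_{\lambda_*}$, and let $m$ be an eigenvector of $T(0)^TT(0)$ for its largest eigenvalue, scaled so that $\kappa\|m\|^2=c-c_*$. This attains the bound.

Otherwise $\lambda_*=d/b$ and $b<\infty$. Fix $0<\epsilon<d$, and let $\Pi(\vartheta)$ be the spectral projection of $T^*T$ for the eigenvalues above $d-\epsilon$. It is nonzero on a nonempty open set. For large $k$, choose a subset $E_k$ of that set, symmetric under $\vartheta\mapsto-\vartheta$, such that
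\[
\int1_{E_k}\tr\Pi=\frac{c-c_*}{\varphi(k)} .
\]
Take $m=0$ and $M=M_{\lambda_*}(I-1_{E_k}\Pi)+k1_{E_k}\Pi$. Since $\Pi$ commutes with $M_{\lambda_*}$ and $\varphi\ge0$, this pair defines a Gaussian law satisfying (\ref{eq_ball}). Its error is at least
\[
\int\tr\tilde\Sigma_e-d\int1_{E_k}\tr M_{\lambda_*}+(d-\epsilon)(c-c_*)\frac k{\varphi(k)} .
\]
As $k\to\infty$, the measure of $E_k$ tends to zero and $k/\varphi(k)\to1/b$. Letting $\epsilon\to0$ afterwards proves the formula for $W(g^\circ)$.

It remains to exclude a saddle point $(\hat f,\hat g)$. Since $g^\circ$ is minimax, we would have
\[
W(g^\circ)\le W(\hat g)=J(\hat f,\hat g)\le J(\hat f,g^\circ)\le W(g^\circ).
\]
Thus $g^\circ$ would minimize $J(\hat f,\cdot)$, and $\hat f$ would give equality in (\ref{eq_bound}). The equality conditions force
\[
\|\Es_{\hat f}[e]\|^2=\|T(0)m\|^2=\lambda_*(c-c_*)>0 .
\]
Adding $\Es_{\hat f}[e]$ to $g^\circ$ would then lower its error under $\hat f$, a contradiction. \qed

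\section{Proof of Theorem \ref{th_nom} and Corollary \ref{cor_channel}}

Expectations are taken under $f$, and we identify $\tilde f$ with $\rho=d\tilde f/df$. Given a statistic $S$, consider the kernel which redraws $z$ from its nominal conditional law given $S$. It fixes $f$ and sends $\rho$ to $\Es[\rho\mid S]$. For a monotone divergence, therefore,
\begin{equation}\label{eq_cond}
\rho\in\Bc\ \Longrightarrow\ \Es[\rho\mid S]\in\Bc .
\end{equation}

\textbf{Part (i).} The functional $\|\xi\|_\Bc=\sup_{\rho\in\Bc}(\Es[\rho\|\xi\|^2])^{1/2}$ obeys the triangle inequality. Let $W(g)<\infty$ and $\xi=x-g(y)$. This vector is square integrable because $f\in\Bc$. By Jensen's inequality and (\ref{eq_cond}),
\[
\Es\big[\rho\,\|\Es[\xi\mid y]\|^2\big]\le\Es\big[\Es[\rho\mid y]\,\|\xi\|^2\big]\le\|\xi\|_\Bc^2 .
\]
Since $e=\xi-\Es[\xi\mid y]$, we get $\|e\|_\Bc\le2\|\xi\|_\Bc$, which is the bound.

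For sharpness, let $x,y\in\{0,1\}$, with $f(y=1)=\epsilon$, $f(x=1\mid y=1)=\eta$, and $x=0$ when $y=0$. Let $\beta(a)$ be the largest probability that the KL ball assigns to an event of nominal probability $a$. For small $a$ it solves
\[
\beta\log\frac\beta a+(1-\beta)\log\frac{1-\beta}{1-a}=c,
\]
so $\beta(a)\log(1/a)\to c$ as $a\to0$. We have $W(g^\circ)\ge(1-\eta)^2\beta(\epsilon\eta)$, whereas $g(y)=y/2$ has $W(g)=\beta(\epsilon)/4$. Letting $\epsilon\to0$ and then $\eta\to0$ brings the ratio arbitrarily close to four.

\textbf{Part (ii).} For $\rho\in\Bc$, the density $\bar\rho=\Es[\rho\mid y,\|e\|]$ belongs to $\Bc$. With $h=g-g^\circ$, condition (\ref{eq_R}) gives
\[
\Es\big[\|e-h(y)\|^2\;\big|\;y,\|e\|\big]=\|e\|^2+\|h(y)\|^2 .
\]
Hence $J(\bar\rho,g)=J(\rho,g^\circ)+\Es[\rho\|h(y)\|^2]$, and
\[
\inf_gJ(\bar\rho,g)=J(\bar\rho,g^\circ)=J(\rho,g^\circ).
\]
Taking the supremum over $\rho$ shows that $\sup\inf J\ge W(g^\circ)$. The inequalities $\sup\inf J\le\inf W\le W(g^\circ)$ always hold. If $\rho$ attains $W(g^\circ)$, then $(\bar\rho,g^\circ)$ is a saddle point.

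\textbf{Part (iii).} Put $Z=\|e\|^2$. If $Z$ is constant, (\ref{eq_R}) reduces to $\Es[e\mid y]=0$. Otherwise consider
\[
\rho_\theta=\exp(\theta Z)/\Es[\exp(\theta Z)],\qquad 0\le\theta<\theta_0 .
\]
Its KL divergence vanishes at $\theta=0$ and has derivative $\theta\,\mathrm{Var}_{\rho_\theta}(Z)>0$ for $\theta>0$. So, for large $k$, it equals $c_k$ at some $\theta_k>0$, and $\theta_k\to0$. On the ball of tolerance $c_k$, the Gibbs variational inequality gives
\[
W(g)\le\theta_k^{-1}\big(c_k+\log\Es\exp(\theta_k\|x-g(y)\|^2)\big).
\]
For $g=g^\circ$, the density $\rho_{\theta_k}$ gives equality. Since $g^\circ$ is minimax, it also minimizes the right side.

Differentiate along $g=g^\circ+ta1_E(y)$, where $a\in\Rs^n$ and $E$ is a Borel set. This is legitimate because $\theta_k<\theta_0$. We find that
\[
\theta\mapsto\Es[1_E(y)\,e\exp(\theta Z)]
\]
vanishes at each $\theta_k$. This function is holomorphic on $\mathrm{Re}\,\theta<\theta_0$ and its zeros accumulate at $0$, so it vanishes identically. On the imaginary axis it is the Fourier transform of the finite vector measure $E'\mapsto\Es[1_E(y)1_{E'}(Z)\,e]$. That measure is thus zero for every $E$, which proves (\ref{eq_R}).

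\textbf{Corollary \ref{cor_channel}.} If $x$ is Gaussian, then $e$ is symmetric and independent of $y$, and (ii) applies.

For the converse, note that $\xi=x-(H^TH)^{-1}H^Ty$ is Gaussian and $e=\xi-\Es[\xi\mid y]$. So $\|e\|^2\le2\|\xi\|^2+2\Es[\|\xi\|^2\mid y]$, and the Cauchy-Schwarz and Jensen inequalities give the exponential moment required in (iii). Hence (\ref{eq_R}) holds, and in particular $\Es[e\|e\|^2\mid y]=0$.

Let $\pi$ be the law of $x$. Put $s=H^TR^{-1}y$, which has a positive density on $\Rs^n$, and
\[
\Phi(s)=\log\int_{\Rs^n}\exp\big(s^Tx-\tfrac12x^TH^TR^{-1}Hx\big)\,\pi(dx).
\]
The function $\Phi$ is smooth, and its derivatives are the posterior cumulants. Therefore
\[
\nabla\tr\nabla^2\Phi(s)=\Es[e\|e\|^2\mid s]=0
\]
almost everywhere, and by continuity everywhere. The Hessian of $\Phi$ is thus positive semidefinite with constant trace. Its entries are bounded and harmonic, hence constant by Liouville's theorem. So $\Phi$ is quadratic, and $\exp(-\frac12x^TH^TR^{-1}Hx)\pi(dx)$ is a multiple of a Gaussian law. On the affine support of that law, $\pi$ has an integrable density which is the exponential of a quadratic. Thus $\pi$ is Gaussian. \qed

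\section{Proof of Corollary \ref{cor_tau} and Remark \ref{rem_line}}\label{app_tau}

For $\tau=1$ we have $\lambda_*=0$, so $c_*=\infty$. For $\tau<1$ we have $\lambda_*=(1-\tau)d$, and the largest eigenvalue of $\psi(\Sigma_e/\lambda_*)$ is $(1-\|\Sigma_e\|/d)^{-1/(1-\tau)}$. Since $\varphi(k)/k\to b\in(0,\infty)$, the number $c_*$ is finite exactly when this eigenvalue is integrable. This gives (\ref{eq_int}).

Let $\|\Sigma_e(\vartheta_0)\|=d$. H\"older continuity of order $1-\tau$ bounds the integrand in (\ref{eq_int}) below by a positive multiple of $|\vartheta-\vartheta_0|^{-1}$, so the integral diverges. For $0<\alpha<1-\tau$, the spectrum $\Sigma_e=(2-|\sin(\vartheta/2)|^\alpha)I_n$ is H\"older continuous of order $\alpha$, and the integral converges.

For the remark, a singular part whose total mass has trace $\sigma$ adds at most $d\sigma=\lambda_*b\sigma$ to the error of $g^\circ$. So (\ref{eq_bound}) with $\lambda=\lambda_*$ holds on the enlarged ball. Start from the Gaussian law with $(m,M)=(0,M_{\lambda_*})$. Add to $x$ an independent centered stationary Gaussian sinusoid of frequency $\vartheta_0$, directed along a leading eigenvector of $\Sigma_e(\vartheta_0)$ and of total variance $\lambda_*(c-c_*)$. Then $\sigma=(c-c_*)/b$, so the law lies in the enlarged ball and attains the bound. Its error is centered and independent of $y$, which gives the saddle point. \qed

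\section{Proof of Theorem \ref{th_causal}}

Replace $\Sigma_y^{1/2}$ by $\Gamma_y$ in (\ref{eq_Gamma}); the ball is unchanged. For a causal trigonometric polynomial $\Delta$, let $g_\Delta$ apply $(C+\Delta)\Gamma_y^{-1}$ to $y-m_y$ and add $m_x$. Its error is $J_{T_\Delta}(m,M)$, where
\[
T_\Delta=[\,\Sigma_e^{1/2}\ \ N-\Delta\,],\qquad T_0T_0^*=\Sigma_c .
\]
The spectrum $\Sigma_c$ is Lipschitz. By the argument of Appendix \ref{app_tau}, for each $c>0$ there is a unique $\lambda>(1-\tau)\|\Sigma_c\|_\infty$ with $\int\tr\varphi(\psi(\Sigma_c/\lambda))=c$. Moreover, $\lambda\to\infty$ as $c\to0$. By Lemma \ref{lem}, the Gaussian law $\hat f$ with $m=0$ and $M=\psi(T_0^*T_0/\lambda)$ attains $W(g^c)$.

\textbf{(a) implies (c).} Let $\Psi(s)=s\psi(s)-\varphi(\psi(s))$, so that $\Psi(0)=0$ and $\Psi'=\psi$. For small $\Delta$, Lemma \ref{lem} with the same $\lambda$ gives
\[
W(g_\Delta)\le\lambda c+\lambda\int\tr\Psi(T_\Delta T_\Delta^*/\lambda),
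\]
with equality at $\Delta=0$. For $c=c_k$, the right side therefore has a local minimum at $\Delta=0$. Its first variation is $-2\,\mathrm{Re}\int\tr(\psi(\Sigma_c/\lambda)N\Delta^*)$. Consequently $\psi(\Sigma_c/\lambda_k)N$ is strictly anticausal along a sequence $\lambda_k\to\infty$.

Each Fourier coefficient of $\psi(\theta\Sigma_c)N$ is analytic in $\theta$ near $0$, so those of nonnegative index vanish identically. By (\ref{eq_tau}), all Taylor coefficients of $\psi$ at $0$ are positive. Hence $\Sigma_c^lN$ is strictly anticausal for every $l\ge0$. Polynomial approximation and bounded pointwise limits show that
\[
N_E=1_E(\Sigma_c)N
\]
is strictly anticausal for every Borel set $E\subset\Rs$.

The entries of $N_E$ are boundary values of bounded analytic functions on the disc. Such a function cannot vanish on a set of positive measure unless it is zero \cite[Theorem 17.18]{Rud}. So $N_E$ is either zero almost everywhere or nonzero almost everywhere. The second alternative occurs exactly when the finite measure
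\[
\nu(E)=\int\tr(N^*1_E(\Sigma_c)N)=\int\tr(N_E^*N_E)
\]
is positive on $E$. In that case $\Sigma_c(\vartheta)$ has an eigenvalue in $E$ for almost every $\vartheta$. There cannot be $n+1$ disjoint sets with this property. Thus $\nu$ consists of $r\le n$ atoms $d_1,\dots,d_r$, and $N_i=N_{\{d_i\}}$ gives (c).

\textbf{(c) implies (b).} Under $\hat f$, the error of $g^c$ is centered. Its cross spectrum with the process $\Gamma_y^{-1}(y-m_y)$ is
\[
T_0\,\psi(T_0^*T_0/\lambda)\begin{bmatrix}0\\I_p\end{bmatrix}
=\psi(\Sigma_c/\lambda)N=\sum_{i=1}^r\psi(d_i/\lambda)N_i ,
\]
which is strictly anticausal. Since $\Gamma_y$ is causal, the error at time $0$ is uncorrelated with $\{y(t):t\le0\}$, and by Gaussianity it is independent of these observations. So $g^c$ is the causal conditional mean under $\hat f$, and $(\hat f,g^c)$ is a saddle point.

Clearly (b) implies (a). Finally, for $n=1$, condition (c) says that $N=0$ or $(\Sigma_c-d_1)N=0$. A nonzero rational $N$ has finitely many zeros on the circle, which gives the last assertion. \qed

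\end{document}
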